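# ON THE CRITICAL DIMENSION OF MULTI-SCALE GRAPH REPRESENTATION LEARNING

Claude

*Autonomous unpublished manuscript*

## 1 INTRODUCTION

Molecules and larger biological structures often reach a graph neural network (GNN) as weighted point sets, with edge weights given by a pair interaction such as Coulomb's law. The same object can be resolved finely or coarsely, and its representation should hardly depend on this choice. Anonymous (n.d.) showed that standard GNNs violate this requirement and proposed propagating with Laplace transforms of the heat semigroup. That work and its successors (Koke et al., 2026; Koke, 2026) prove convergence when clusters of a fixed graph collapse, and they bound embedding errors by distances between heat kernels. Other transferability results assume that the graphs faithfully approximate a given space or graphon (Levie et al., 2021; Ruiz et al., 2020). This leaves open whether any interaction makes such networks consistent across the resolutions of *arbitrary* objects. We show that one exists exactly when the space containing the objects has topological dimension at most two. We then show that many-body edge weights remove the obstruction in every Euclidean dimension, with a sharp rate.

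## 2 PAIR INTERACTIONS ARE SCALE-CONSISTENT ONLY UP TO DIMENSION TWO

Let $S$ be a compact metric space. A *configuration* $G$ consists of finitely many distinct points $x_i\in S$, charges $\mu_i>0$ with $\sum_i\mu_i\le1$, and feature vectors $X_i$ with entries in $[-1,1]$. A *pair interaction* is any continuous symmetric function $k(x,y)\ge0$, defined for $x\ne y$. It gives edge weights $A_{ij}=\mu_i\mu_jk(x_i,x_j)$ and the Laplacian

$$(Lf)_i=\mu_i^{-1}\sum_{j\ne i}A_{ij}(f_i-f_j).$$

Norms and inner products are weighted by $\mu$.

We use the networks of Anonymous (n.d.). A *filter* is a function $\psi(\lambda)=\int_{(0,\infty)}e^{-t\lambda}d\nu(t)$, where $\nu$ is a finite signed measure. Heat kernels and powers of resolvents are examples. Layers act as $X\mapsto\mathrm{ReLU}(\sum_m\psi_m(L)XW_m+B)$, with the same bias at every node. The embedding is $F(G)=\sum_i\mu_i|X_i|$, taken entrywise after the last layer.

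A *$\delta$-coarse-graining* $\underline G$ moves each point within $S$ by at most $\delta$ and merges points that then coincide. Charges are added, features are averaged, and edge weights are recomputed. This is how Anonymous (n.d.) coarsens molecules. We write $J^\downarrow$ for the averaging map and $J^\uparrow$ for its adjoint, which copies values back.

**Definition 2.1.** *An interaction is **scale-consistent** if, for every network, $\sup\|F(G)-F(\underline G)\|\to0$ as $\delta\to0$. The supremum runs over all configurations and their $\delta$-coarse-grainings.*

**Theorem 2.2.** *A compact metric space $S$ admits a scale-consistent pair interaction if and only if its covering dimension satisfies $\dim S\le2$. If $\dim S\ge3$, every interaction already fails for a one-layer network, built from any prescribed filter with $\nu\ge0$, $\nu\ne0$.*

Curves, surfaces and all fractals of topological dimension at most two thus admit consistent interactions. In contrast, **no pair interaction is scale-consistent on a solid region of physical space**, even if it is learned, anisotropic or position dependent. This is a statement about uniformity over all configurations, so it does not contradict convergence for each fixed graph.

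Two mechanisms compete. A weak interaction admits a charge distribution of finite energy $\iint k\,d\rho\,d\rho$, on which diffusion fails to average microscopic features. The Coulomb interaction in $\mathbb R^3$ fails in this way. A strong interaction admits *wires* of negligible charge and negligible resistance, which coarse-graining destroys. For $k=|x-y|^{-p}$ in $\mathbb R^D$, avoiding both requires $D\le p<3$. The exponent three is familiar from nonlocal energies on a line (Brezis, 2002).

For general $k$, Appendix A turns the absence of wires into a metric $d$ with $k\le d^{-3}$. In dimension at least four, classical dimension theory then gives a measure of finite energy. In dimension three, that argument misses by a logarithm. Appendix B removes the logarithm by finding families of points that are bi-Lipschitz to subsets of $\mathbb R^3$, on which wires control all scales simultaneously.

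The closest geometric results derive rectifiable pieces from topological dimension under finite Hausdorff measure (Bate, 2020; G. C. David & Le Donne, 2020). No such finiteness is available here. We borrow stopping times from G. David (1988) and the removal of small balls from Gromov (1983), and apply them to a capacity. Appendix C proves the positive direction.

## 3 MANY-BODY WEIGHTS RESTORE CONSISTENCY IN EVERY DIMENSION

One response to Theorem 2.2 is to change the architecture; see Mis et al. (2026) for discretization-stable alternatives. It is enough, however, to change the graph. Let $\varphi_r$ be the Gaussian density on $\mathbb R^D$ with covariance $r^2Id$.

**Definition 3.1.** *For $0<\alpha<1$, the **density-normalized weights** are*

$$A_{ij}=\mu_i\mu_j\int_0^\infty\!\!\int_{\mathbb R^D}\frac{\varphi_r(z-x_i)\varphi_r(z-x_j)}{\sum_m\mu_m\varphi_r(z-x_m)}\,dz\,\frac{dr}{r^{1+\alpha}}\qquad(i\ne j).$$

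Each scale uses a bi-stochastic normalization of the kind found in David et al. (1985) and Coifman & Hirn (2013). The weights are invariant under rigid motions. They are homogeneous of degree one in the charges, whereas pair weights have degree two.

**Theorem 3.2.** *With these weights, every configuration in $\mathbb R^D$ and every $\delta$-coarse-graining satisfy*

$$\|(Id+L)^{-1}-J^\uparrow(Id+\underline L)^{-1}J^\downarrow\|\le C_{D,\alpha}\,\delta^\alpha .$$

*The exponent is optimal. Consequently, the weights are scale-consistent, and networks built from powers of $(Id+L)^{-1}$ satisfy $\|F(G)-F(\underline G)\|=O(\delta^\alpha)$.*

The proof is in Appendix D. It assumes no separation of scales, no sampling model and no bound on the number of nodes.

## MEANINGFULNESS STATEMENT

A representation linking molecular and biological scales must tolerate changes of resolution in three-dimensional matter. Our results show that Laplace propagation cannot guarantee this with pairwise edge weights, and they give explicit many-body weights with which it can.

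## REFERENCES

Anonymous. On multi-scale graph representation learning. Manuscript under double-blind review, n.d.

D. Bate. Purely unrectifiable metric spaces and perturbations of Lipschitz functions. *Acta Math.*, 224, 2020.

H. Brezis. How to recognize constant functions. Connections with Sobolev spaces. *Russian Math. Surveys*, 57, 2002.

R. Coifman and M. Hirn. Bi-stochastic kernels via asymmetric affinity functions. *Appl. Comput. Harmon. Anal.*, 35, 2013.

G. David. Morceaux de graphes lipschitziens et intégrales singulières sur une surface. *Rev. Mat. Iberoam.*, 4, 1988.

G. David, J.-L. Journé, and S. Semmes. Opérateurs de Calderón-Zygmund, fonctions para-accrétives et interpolation. *Rev. Mat. Iberoam.*, 1, 1985.

G. C. David and E. Le Donne. A note on topological dimension, Hausdorff measure, and rectifiability. *Proc. AMS*, 148, 2020.

N. García Trillos and D. Slepčev. Continuum limit of total variation on point clouds. *Arch. Ration. Mech. Anal.*, 220, 2016.

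M. Gromov. Filling Riemannian manifolds. *J. Differential Geom.*, 18, 1983.

W. Hurewicz and H. Wallman. *Dimension Theory*. Princeton, 1941.

C. Koke. Di-graphs with tightly connected clusters: Effective graph Laplacians and resolvent convergence. arXiv:2601.18057, 2026.

C. Koke, Y. Shen, A. Saroha, M. Eisenberger, B. Rieck, M. Bronstein, and D. Cremers. Graph neural networks are not continuous across graph resolutions. arXiv:2605.31315, 2026.

K. Kuwae and T. Shioya. Convergence of spectral structures. *Comm. Anal. Geom.*, 11, 2003.

R. Levie, W. Huang, L. Bucci, M. Bronstein, and G. Kutyniok. Transferability of spectral graph convolutional neural networks. *JMLR*, 22, 2021.

P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge, 1995.

S. D. Mis, T. Teolis, I. Dokmanić, M. Lassas, and M. V. de Hoop. All roads lead to Markov kernel networks. arXiv:2611.10051, 2026.

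L. Ruiz, L. Chamon, and A. Ribeiro. Graphon neural networks and the transferability of graph neural networks. *NeurIPS*, 2020.

E. Spanier. *Algebraic Topology*. McGraw-Hill, 1966.

## A CONSEQUENCES OF CONSISTENCY

Fix a filter with $\nu\ge0$, $\nu\ne0$. Then $\psi$ is positive, convex and decreases to zero. For a scalar feature $g$, put $N(G)=\|\psi(L)g\|_1$. This is the sum of the two embedding coordinates of the layer $\mathrm{ReLU}(\pm\psi(L)g)$. Throughout this appendix, assume that $N$ is consistent in the sense of Definition 2.1.

For a finitely supported measure $\sigma$, define

$$\mathcal E_\sigma(u)=\tfrac12\sum_{x\ne y}\sigma(x)\sigma(y)k(x,y)|u(x)-u(y)|^2 .$$

Note that $\mathcal E_{\sigma+\sigma'}\ge\mathcal E_\sigma+\mathcal E_{\sigma'}$. On a configuration, $\mathcal E(g)=\langle g,Lg\rangle$. Since $|g|\le1$, Jensen's inequality gives

$$N(G)\ge\langle g,\psi(L)g\rangle\ge\|g\|^2\,\psi\big(\mathcal E(g)/\|g\|^2\big).\tag{1}$$

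**Lemma A.1.** *Setting $k(x,x)=\infty$ makes $k:S\times S\to[0,\infty]$ continuous. Every probability measure $\rho$ on $S$ has $\iint k\,d\rho\,d\rho=\infty$.*

*Proof.* Two charges $1/2$ at $x,y$ with features $\pm1$ give $N=\psi(k(x,y))$, and merging them gives $N=0$. Hence $k\to\infty$ uniformly at the diagonal.

Suppose $\rho$ has energy less than $V<\infty$. Then it has no atoms. Sample $n$ independent points from $\rho$, with charges $1/n$ and independent uniform signs $g_i$. With probability at least $1/2$ we have $\mathcal E(g)\le2V$, and so $N(G)\ge\psi(2V)$.

Now merge the points in each cell of a fixed finite Borel partition of mesh $\delta$. Then $N(\underline G)\le\psi(0)\|J^\downarrow g\|_1\to0$ in probability as $n\to\infty$. Since $\delta$ is arbitrary, this contradicts consistency. □

**Definition A.2.** *Let $\mathrm{Res}_\sigma(x,y)$ be the least $C\in[0,\infty]$ with $|u(x)-u(y)|^2\le C\mathcal E_\sigma(u)$ for all $u$. The **wire metric** is given by*

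$$d(x,y)^3=\tfrac14\inf_\sigma|\sigma|^2\,\mathrm{Res}_\sigma(x,y),$$

*where $\sigma$ ranges over finitely supported measures with atoms at $x$ and $y$, and $|\sigma|$ is the total mass.*

**Lemma A.3.** *The function $d$ is a metric, possibly with infinite values. It induces the topology of $S$, and $k\le d^{-3}$.*

*Proof.* Taking $\sigma=\delta_x+\delta_y$ gives $d^3\le1/k$.

The quantity $|\sigma|^2\mathrm{Res}_\sigma$ is invariant under scaling $\sigma$. Thus $d(x,y)<a$ exactly when some $\sigma$ of mass $a$ has resistance less than $4a$. If we add measures joining $x$ to $z$ and $z$ to $y$, the masses add. By Cauchy–Schwarz, the resistances at most add. This proves the triangle inequality.

Suppose $d(x,y)=0$ with $x\ne y$. For small $m$, choose $\sigma$ of mass $m$ and resistance at most $m$. Let $G$ have charges $\sigma+(\delta_x+\delta_y)/3$ and feature $g=\mathbb 1_x-\mathbb 1_y$. The function $u=(Id+L)^{-1}g$ satisfies $|u|\le1$ and $\mathcal E(u)\le1$, so $\langle g,u\rangle\le\sqrt m+m$. For every $\epsilon>0$ we have $\psi(\lambda)^2\le\epsilon+C_\epsilon/(1+\lambda)$. Hence $N(G)\to0$ as $m\to0$.

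Now move each point to a nearest point of a fixed finite $\delta$-net containing $x$ and $y$. By (1),

$$\liminf_{m\to0}N(\underline G)\ge\tfrac23\psi\big(\tfrac23k(x,y)\big)>0,$$

independently of $\delta$. This contradicts consistency, so $d$ separates points.

Finally, the identity $S\to(S,\min(d,1))$ is continuous by Lemma A.1. By compactness it is a homeomorphism. □

The pointwise bound $k\le d^{-3}$ would lose a logarithm in the next two estimates.

**Lemma A.4.** *Let $t_1<\dots<t_n$ and $\ell=t_n-t_1$. Let $0<a_i\le\min_{j\ne i}|t_i-t_j|$. If $z_i\in S$ satisfy $\Lambda^{-1}|t_i-t_j|\le d(z_i,z_j)\le\Lambda|t_i-t_j|$, then*

$$\sum_{i<j}a_ia_jk(z_i,z_j)|t_i-t_j|^2\le C_\Lambda\ell .$$

*Proof.* Constants here depend only on $\Lambda$. Let $n\ge2$ and $h_i=t_{i+1}-t_i$. Join $z_i$ to $z_{i+1}$ by a measure $\sigma_i$ of mass $h_i$ and resistance at most $8\Lambda^3h_i$.

The measure $\sigma=\sum a_i\delta_{z_i}+\sum\sigma_i$ has mass at most $3\ell$, so $\mathrm{Res}_\sigma(z_1,z_n)\ge c\ell$. Hence some $u$, with values $u_i=u(z_i)$, has $u_n-u_1=\ell$ and $\mathcal E_\sigma(u)\le C\ell$. In particular,

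$$\sum_i\frac{|u_{i+1}-u_i|^2}{h_i}+\sum_{i<j}a_ia_jk(z_i,z_j)|u_i-u_j|^2\le C\ell.\tag{2}$$

Put $f_i=u_i-t_i/2$. Call $r$ a *record* if $f_r\ge f_i$ for all $i<r$. Split the indices into consecutive blocks, starting a new block at each record. Let $H$ be the sum of $h_{r-1}$ over the records $r>1$. Summing over these records gives

$$\ell/2\le\max f-f_1\le\sum_r(u_r-u_{r-1})\le\sqrt{CH\ell}.$$

The blocks therefore have total length $\ell-H\le(1-c)\ell$.

Consider a block that starts at $r$, has length $g$, and contributes $e$ to the first sum in (2). Put $b=g+4\sqrt{ge}$. For $j$ in this block and $i<r$,

$$u_j-u_i\ge(t_r-t_i)/2-|u_j-u_r|,\qquad|u_j-u_r|\le\sqrt{ge}.$$

If $j=r$ or $t_r-t_i>b$, then $u_j-u_i\ge(t_j-t_i)/8$. These pairs are controlled by (2). Since $k\le d^{-3}$, the remaining pairs contribute at most

$$\Lambda^3\int_0^b\!\!\int_0^g\frac{ds\,ds'}{s+s'}\le2\Lambda^3b.$$

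By (2), the numbers $b$ sum to at most $C\ell$. Thus pairs from different blocks contribute at most $C\ell$ in total. Induction on $n$, applied inside the blocks, proves the claim with $C_\Lambda=C/c$. □

**Lemma A.5.** *Let $Q_i\subset\mathbb R^3$ be finitely many cubes with disjoint interiors, centers $y_i$ and sides $l_i$, contained in a cube of side $l$. If $\Lambda^{-1}|y_i-y_j|\le d(z_i,z_j)\le\Lambda|y_i-y_j|$, then*

$$\sum_{i\ne j}l_i^3l_j^3\,k(z_i,z_j)\le C_\Lambda l^3 .$$

*Proof.* Let $B_i$ be the Euclidean ball of radius $l_i/4$ about $y_i$. Fix a line, and project onto it the centers of the balls that it meets. The projections satisfy $|t_i-t_j|\ge|y_i-y_j|/2\ge(l_i+l_j)/4$. For these indices, Lemma A.4 with $a_i=l_i/4$ gives

$$\sum_{i\ne j}l_il_jk(z_i,z_j)|y_i-y_j|^2\le C_\Lambda l.$$

Integrate against the invariant measure on lines. The lines meeting the large cube have measure $O(l^2)$. By the Blaschke–Petkantschin formula $dy\,dy'=c|t-t'|^2dt\,dt'\,d(\text{line})$, the lines meeting both $B_i$ and $B_j$ have measure at least $c\,l_i^2l_j^2/|y_i-y_j|^2$. □

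## B DIMENSION THREE FORCES A MEASURE OF FINITE ENERGY

**Theorem B.1.** *Let $(S,d)$ be a compact metric space with $\dim S\ge3$. Let $k:S\times S\to[0,\infty]$ be continuous, symmetric and infinite on the diagonal. If $k\le d^{-3}$ and the conclusion of Lemma A.5 holds, then some probability measure has finite $k$-energy.*

This implies the negative half of Theorem 2.2. By the sum theorem for dimension, a space with $\dim S\ge3$ has a closed subset of dimension at least three and finite diameter in the wire metric. On that subset, Theorem B.1 contradicts Lemma A.1.

If the Hausdorff measure $\mathcal H^4(S)$ is positive, Frostman's lemma (Mattila, 1995, Theorem 8.17) gives a probability measure with $\rho(B(x,r))\le Cr^4$. It has finite energy. We may therefore assume $\mathcal H^4(S)=0$. This implies $\dim S=3$ (Hurewicz & Wallman, 1941, Chapter VII), and every Lipschitz image of $S$ in $\mathbb R^4$ is null.

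In this appendix, $\mathbb R^3$ and $\mathbb R^4$ carry the maximum norm. Cubes are closed and axis-parallel, and $aQ$ denotes the concentric dilate of $Q$.

### B.1 Degrees, pieces and capacity

We use two classical facts (Hurewicz & Wallman, 1941, Chapters VI and VIII). Since $\dim S>2$, some map from a closed set $Y\subset S$ to the 2-sphere does not extend to $S$. Since $\dim S\le3$, Hopf's extension theorem says that its obstruction in the Čech group $\Gamma=\check H^3(S,Y;\mathbb Z)$ is nonzero.

Let $\pi:S\to\mathbb R^3$ be continuous and $U\subset S$ open. Suppose $Z=U\cap\pi^{-1}(y)$ is compact and misses $Y$. Define $\deg(\pi,U,y)\in\Gamma$ as the image of the generator under

$$H^3(\mathbb R^3,\mathbb R^3\setminus y)\to\check H^3(U,U\setminus Z)\cong\check H^3(S,S\setminus Z)\to\Gamma .$$

For given $\pi$ and $y$, it depends only on $Z$. It is additive over disjoint unions and vanishes if $Z$ is empty. All sets used below are cut out by Lipschitz functions, so their degrees are defined for almost all parameters.

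Next let $\Phi:S\to\mathbb R^4$ be Lipschitz, and let $\Omega$ be a box with $\Phi^{-1}(\Omega)\cap Y=\emptyset$. There is a locally constant *winding function* $p:\Omega\setminus\Phi(S)\to\Gamma$, determined up to a constant, with the following property. If $z,z'$ differ only in coordinate $a$, with $z_a<z_a'$, then

$$p(z')-p(z)=\pm\deg\big(\Phi^{(a)},\{z_a<\Phi_a<z_a'\},z^{(a)}\big).\tag{3}$$

The superscript omits coordinate $a$, and the sign depends only on $a$.

To construct $p$, use Alexander duality (Spanier, 1966, Section 6.2):

$$H_1\big(\mathbb R^4\setminus\Phi(Y),\mathbb R^4\setminus\Phi(S)\big)\cong\check H^3\big(\Phi(S),\Phi(Y)\big).$$

Define $p(z')-p(z)$ as the pullback of the class dual to a path from $z$ to $z'$ in $\Omega$. By convexity, it is independent of the path. The class dual to a segment is its normal Thom class, which gives (3).

In particular, let $\Phi=(\pi,u)$ and suppose $\{\pi\in Q,\ u\le b\}$ misses $Y$. Extending the box below $\min u$ shows that we may take $p(y,t)=\deg(\pi,\{u<t\},y)$ on $Q\times(-\infty,b]$.

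**Definition B.2.** *A **piece** of size $l\le1$ consists of 1-Lipschitz maps $\pi:S\to\mathbb R^3$ and $u:S\to\mathbb R$, and a cube $Q$ of side $l$, such that:*

- *the **carrier** $\{\pi\in Q,\ u\le l\}$ misses $Y$;*
- *$\deg(\pi,\{u<t\},y)\ne0$ for at least 90% of the points $(y,t)\in Q\times[0,l]$.*

Pieces exist. Extend the non-extendable map above to a map into $\mathbb R^3$, approximate it uniformly by a Lipschitz map, and rescale. Its degree near the origin is the nonzero obstruction. Take $u=0$ and a small cube $Q$.

Fix a truncation level $\Theta$. For nonempty compact $E$, define

$$\mathrm{cap}(E)^{-1}=\min_\rho\iint\min(k,\Theta)\,d\rho\,d\rho,$$

where $\rho$ ranges over probability measures on $E$. Put $\mathrm{cap}(\emptyset)=0$. Let $c_0$ be the infimum of $\mathrm{cap}(\text{carrier})/l^3$ over all pieces. Then $c_0\ge1/\Theta$.

It suffices to bound $c_0$ below independently of $\Theta$. A fixed piece then carries probability measures with uniformly bounded truncated energies. Any weak limit of these as $\Theta\to\infty$ has finite energy.

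We therefore assume that $c_0$ is smaller than a suitable absolute constant and derive a contradiction. Here *absolute* constants may depend on the function $C_\Lambda$ of Lemma A.5, but not on $\Theta$ or $c_0$. Put

$$v=\mathrm{cap}/c_0 .$$

This set function is monotone, and **every carrier has $v\ge l^3$**.

Smallness of $c_0$ makes $v$ nearly superadditive. Take compact sets $E_i$ with minimizing measures $\rho_i$, and weights $0\le a_i\le v(E_i)$. Put

$$A=\sum_ia_i,\qquad X=\sum_{i\ne j}a_ia_j\iint k\,d\rho_i\,d\rho_j .$$

The truncated energy of $\sum a_i\rho_i$ is at most $A/c_0+X$. Hence, for $c_0\le1/(100C)$,

$$X\le CA\quad\Longrightarrow\quad v\Big(\bigcup E_i\Big)\ge0.99A.\tag{4}$$

We use (4) with only finitely many absolute constants $C$, and this determines how small $c_0$ must be. In particular, for absolute $\theta,M'>0$, sets at mutual distances at least $\theta l$ satisfy

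$$v\Big(\bigcup E_i\Big)\ge0.99\min\Big(\sum v(E_i),\,M'l^3\Big),\tag{5}$$

because $X\le A^2(\theta l)^{-3}$.

### B.2 An isoperimetric inequality

For a cube $\Omega\subset\mathbb R^4$, define its *impurity* as

$$I=\min_{\gamma\in\Gamma}|\Omega\cap\{p\ne\gamma\}|/|\Omega|.$$

When $I<1/2$, the minimizing $\gamma$ is unique, and we call it the *dominant value*.

**Lemma B.3.** *There is an absolute $c_1>0$ such that $v(\Phi^{-1}(\Omega))\ge c_1l^3I^{7/8}$ whenever $\Phi$ is 1-Lipschitz, $\Omega$ has side $l\le1$, and $\Phi^{-1}(\Omega)$ misses $Y$.*

*Proof.* Let $c$ be the best constant. It is positive, because $I>0$ forces the preimage to be nonempty. We may assume $c\le1$. Choose $\Phi,\Omega$ with $v(\Phi^{-1}(\Omega))<2cl^3I^{7/8}$.

Divide $\Omega$ into $n^4$ cubes of side $w=l/n$, with impurities $I_j$. Here $n$ is a large absolute integer. Call a subcube *pure* if $I_j\le1/100$.

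Suppose two pure subcubes in one row, in direction $a$, have different dominant values. Write them as $Q'\times[b-w,b]$ and $Q'\times[b',b'+w]$, with $b\le b'$. By (3), the maps $\Phi^{(a)}$ and $\max(b-\Phi_a,\Phi_a-b')$ form a piece over $Q'$. Its carrier lies in $\Phi^{-1}(\Omega)$. Hence $c\ge n^{-3}/2$, as required.

Otherwise, call a point *exceptional* if its subcube is impure or its value is not the dominant one there. Exceptional points form a fraction at most $100n^{-4}\sum I_j$. Pass from one uniform random point of $\Omega$ to an independent one, changing one coordinate at a time. If none of the five points visited is exceptional, the endpoints have the same value. Thus

$$I\le500n^{-4}\sum_jI_j.$$

One of the 16 parity classes of subcubes therefore has $\sum I_j\ge n^4I/8000$. The preimages of its cubes are $w$-separated. For large $n$, their $v$-values sum to at least

$$cw^3\Big(\sum I_j\Big)^{7/8}\ge c\,n^{1/2}l^3(I/8000)^{7/8}\ge3cl^3I^{7/8}.$$

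By (5), this contradicts the choice of $\Omega$. □

### B.3 Localizing the degree

In the next two proofs, lengths are measured in units of $l$, and $v$ in units of $l^3$.

**Lemma B.4.** *There is an absolute $\eta>0$ with the following property. Let $\pi,u$ be 1-Lipschitz, let $Q$ have side $l\le1$, and let $E=\{\pi\in Q,\ u\le l\}$ miss $Y$. Suppose that*

$$v(E)\le2l^3,\qquad v(E\cap\bar B(x,l))\le\eta l^3\quad\text{for all }x\in E.$$

*Then $\deg(\pi,\{u<t\},y)=0$ on at least 99% of $Q\times[0,l]$.*

*Proof.* We first cover $E$ by small balls. For $x\in E$, let $r(x)$ be the largest $r\le1$ with $v(E\cap\bar B(x,r))\ge r^{14}$. Truncation bounds $r(x)$ away from zero. Moreover, $r(x)^{14}\le\eta$, and

$$v(E\cap\bar B(x,R))\le2\min(R,1)^{14}\qquad(R>r(x)).\tag{6}$$

Greedily select points $x_i$, with $r_i=r(x_i)$, subject to $d(x_i,x_j)\ge2(r_i+r_j)$. At each step take a radius at least half the supremum of those still available. The process terminates, and the balls $B(x_i,6r_i)$ cover $E$.

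We claim that, for all $i$ and $R\ge r_i$,

$$\sum_{j:\,d(x_i,x_j)\le R}r_j^{14}\le2^{16}\min(R,1)^{14}.\tag{7}$$

If not, take a minimal family of indices $j$ that violates one of these inequalities, say the one for $i,R$. This family lies within distance $R$ of $x_i$. It satisfies all the inequalities with $2^{16}+1$ in place of $2^{16}$.

Give its sets $E\cap\bar B(x_j,r_j)$ the weights $r_j^{14}$. Their mutual distances are at least half those of their centers, so summing over dyadic distances gives $X\le CA$. By (4),

$$v(E\cap\bar B(x_i,2R))\ge0.99\cdot2^{16}\min(R,1)^{14},$$

which contradicts (6). This proves (7). In particular, $\sum_ir_i^{14}\le2^{16}$.

We now remove the balls in order of decreasing radius. Put $d_i=d(x_i,\cdot)/r_i$ and

$$u_0=u,\qquad u_i=\max(u_{i-1},\tau_i-d_i),$$

with $\tau_i\in[7,9]$ to be chosen. Each $u_i$ is $r_i^{-1}$-Lipschitz. For $t\le1$, the last sublevel set $\{u_i<t\}$ misses $\pi^{-1}(Q)$. Hence, for almost all $(y,t)\in Q\times[0,1]$,

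$$\deg(\pi,\{u<t\},y)=\sum_i\deg\big(\pi,\{u_{i-1}<t,\ d_i<\tau_i-t\},y\big).\tag{8}$$

For $\kappa\in[5,9]$, let $h_\kappa=\max(u_{i-1},d_i-\kappa)$. Apply Lemma B.3 to $(\pi,r_ih_\kappa)$ on $Q\times[r_i-1,r_i]$. The preimage lies in $E\cap\bar B(x_i,10r_i)$, so (6) gives $I\le Cr_i^{16}$. The degree vanishes below height $-9r_i$, so for small $\eta$ the dominant value is zero. After rescaling the height, $\deg(\pi,\{h_\kappa<t\},y)$ is nonzero on a subset of $Q\times[0,1]$ of measure at most $Cr_i^{15}$.

The $i$-th term of (8) corresponds to $\kappa=\tau_i-2t\in[5,9]$. By Fubini, some choice of $\tau_i$ makes this term nonzero on a set of measure at most $2Cr_i^{15}$. These measures sum to at most $2^{17}C\eta^{1/14}$, which is below $1/100$ for small $\eta$. □

Fix $\epsilon=10^{-5}$ and $M=10^9$, and write $Q^\circ=0.99Q$. Let $\pi$ be 1-Lipschitz and let $Q$ have side $l\le1/3$. We use three terms:

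- A 1-Lipschitz function $u$ *encloses* $Q$ if $\deg(\pi,\{u<t\},y)\ne0$ outside a fraction $16\epsilon$ of $3Q\times[0,3l]$.
- $Q$ is *rich* in a closed set $Z$ if $v(Z\cap\pi^{-1}(Q^\circ))\ge1.5\,l^3$.
- $Q$ is *heavy* in $Z$ if $v(Z\cap\pi^{-1}(3Q))\ge Ml^3$.

By (5), **two pieces over $Q^\circ$ with $l$-separated carriers in $Z$ make $Q$ rich in $Z$**.

**Lemma B.5.** *There is an absolute $K\ge10$ with the following property. Suppose $u$ encloses $Q$, the set $Z$ contains $\{u\le(K+3)l\}$, and $Z\cap\pi^{-1}(3Q)$ misses $Y$. If $Q$ is neither rich nor heavy in $Z$, then there are $x\in S$ and $s>0$, with $u(x)\le3l$ and $s+3l\le Kl$, such that*

$$\deg(\pi,B(x,t),y)\ne0\quad\text{outside a fraction }\epsilon\text{ of }3Q\times[s,s+3l].\tag{9}$$

*Proof.* Put $E=\{\pi\in Q^\circ,\ u\le3\}$. Call $x\in E$ a *concentration point* if $v(E\cap\bar B(x,0.99))>0.99^3\eta$. Since $(\pi,u,Q^\circ)$ is a piece, Lemma B.4 shows that concentration points exist. Choose a maximal 3-separated family $x_a$ of them. As $Q$ is not rich, (5) bounds its size by $n_0=\lceil2/\eta\rceil$.

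Consider the radii $s=10,10^2,\dots,10^J$, and put $K=10^J+3$. Discard $s$ in either of two cases:

1. Some distance $d(x_a,x_b)$ lies in $(s/2,5s]$.
2. For some $a$, the map $(\pi,d(x_a,\cdot))$ has impurity greater than $\epsilon/n_0$ on $3Q\times[s,s+3]$.

The first case occurs at most $n_0^2$ times. For each $a$, the preimages in the second case are 1-separated subsets of $Z\cap\pi^{-1}(3Q)$. Since $Q$ is not heavy, Lemma B.3 and (5) bound their number independently of $J$. So for a large absolute $J$, some radius $s$ survives.

For this $s$, the relation $d(x_a,x_b)\le s/2$ is an equivalence relation. Keep one representative of each class, and let $h$ be the distance to the set of representatives. Their balls of radius $s+3$ are disjoint, and every concentration point has $h<s$. If some representative has a nonzero dominant value, (9) holds.

Suppose instead that all these dominant values vanish. Put $u'=\max(3-u,h-s)$. Suppressing $\pi$ and $y$, additivity gives

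$$\deg\{u'<t\}=\deg\{h<s+t\}-\deg\{u<3-t\}+\deg\{u<3-t,\ h>s+t\}$$

for almost all $(y,t)\in Q^\circ\times[0,0.99]$.

The first term on the right vanishes outside 1% of this cube. The second is nonzero outside 2%, since $u$ encloses $Q$. The set in the third term is $\{\tilde u<0.99-t\}$, where $\tilde u=\max(u,3+s-h)-2.01$. The set $\{\pi\in Q^\circ,\ \tilde u\le0.99\}$ equals $E\cap\{h\ge s\}$ and contains no concentration point. By Lemma B.4, the third term vanishes outside 1%.

Thus $(\pi,u',Q^\circ)$ is a second piece. Its carrier lies in $Z\cap\{u\ge2.01\}$, while that of $(\pi,u,Q^\circ)$ lies in $\{u\le0.99\}$. This makes $Q$ rich, a contradiction. □

### B.4 Following the degree through all scales

**Lemma B.6.** *Suppose $u$ encloses $Q$. Put $Z=\{u\le10Kl\}$ and assume that $Z\cap\pi^{-1}(3Q)$ misses $Y$. Then*

$$v(Z\cap\pi^{-1}(Q))\ge1.3\,l^3\qquad\text{or}\qquad v(Z\cap\pi^{-1}(3Q))\ge10^4l^3 .$$

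*Proof.* If $Q$ is rich or heavy in $Z$, we are done. Otherwise call $Q$ *active*, and take $x_Q,s_Q$ from Lemma B.5.

Let $P$ be a dyadic child, of side $w$, of an active cube $\hat P$. Put $Z_P=\bar B(x_{\hat P},9Kw)$. By (9), the function $d(x_{\hat P},\cdot)-s_{\hat P}$ encloses $P$. If $P$ is rich or heavy in $Z_P$, call it a *leaf*. Otherwise call it active. In that case Lemma B.5 gives $x_P,s_P$, with

$$d(x_P,x_{\hat P})\le2Kw.\tag{10}$$

By (10), every $Z_P$ lies in $Z$. Each set $Z_P\cap\pi^{-1}(P^\circ)$ is nonempty and so has $v\ge1/(\Theta c_0)$. Hence all sufficiently small cubes are rich, and finitely many leaves partition $Q$.

We claim that touching active cubes $P,P'$ of the same side $w$ satisfy

$$d(x_P,x_{P'})\le3Kw.\tag{11}$$

By induction, the points chosen for their parents are within $6Kw$ of each other. By (10), both $\bar B(x_P,Kw)$ and $\bar B(x_{P'},Kw)$ lie in $Z_P$. Since $P^\circ\subset3P\cap3P'$, each of these balls contains the carrier of a piece over $P^\circ$, by (9). If (11) failed, $P$ would be rich. This proves the claim.

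Let $P_i,P_j$ be distinct leaves, with centers $y_i,y_j$ and sides $l_i,l_j$. Take their ancestors at the smallest dyadic size that is at least $4|y_i-y_j|$, or take $Q$ if there is no such size. These ancestors are active, and they touch or coincide. Thus (10) and (11) give

$$d(z_i,z_j)\le CK|y_i-y_j|\qquad(z_i\in Z_{P_i},\ z_j\in Z_{P_j}).\tag{12}$$

If rich leaves cover at least 90% of $Q$, select them all, and put

$$E_i=Z_{P_i}\cap\pi^{-1}(P_i^\circ),\qquad a_i=1.5\,l_i^3.$$

Otherwise heavy leaves cover at least 10% of $Q$. By Vitali's lemma, select heavy leaves with disjoint dilates $4P_i$ and total volume at least $l^3/(10\cdot12^3)$. For these, put

$$E_i=Z_{P_i}\cap\pi^{-1}(3P_i),\qquad a_i=Ml_i^3.$$

In both cases, any $z_i\in E_i$ and $z_j\in E_j$ satisfy $d(z_i,z_j)\ge|y_i-y_j|/100$, because $\pi$ is 1-Lipschitz. With (12), this shows that Lemma A.5 applies, with an absolute $\Lambda$, to every choice of points $z_i\in E_i$.

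Averaging over independent $z_i\sim\rho_i$ gives $X\le Cl^3\le CA$. Now (4) yields the first alternative in the rich case and the second in the heavy case. □

*Proof of Theorem B.1.* Choose a piece $(\pi,u,Q_0)$ of size $l_0$ whose carrier $E$ has $v(E)<1.01\,l_0^3$. Divide $Q_0\times[0,l_0]$ into $n^4$ cubes $\Omega$ of side $w=l_0/n$, with $n$ large and absolute. By (5),

$$\sum_iv(E_i)\le1.03\,l_0^3\quad\text{for all }(w/100)\text{-separated compact sets }E_i\subset E.\tag{13}$$

Discard the $O(Kn^3)$ cubes within distance $(10K+2)w$ of the boundary. Also discard those for which $3\Omega$ has impurity greater than $\epsilon$. The cubes $3\Omega$ fall into $4^4$ classes, each $w$-separated. So Lemma B.3 and (13) show that only $O(n^3)$ cubes are discarded for impurity.

The degree is nonzero on 90% of $Q_0\times[0,l_0]$. Remaining cubes with dominant value zero account for at most a fraction $81\epsilon$. For large $n$, at least $0.89n^4$ remaining cubes therefore have a nonzero dominant value. They lie over at least $0.89n^3$ distinct grid cubes of $Q_0$.

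Shrink each such grid cube concentrically to a cube $Q$ of side $l=0.99w$. After subtracting a constant, $u$ encloses $Q$ and satisfies $\{\pi\in3Q,\ u\le10Kl\}\subset E$. Thus Lemma B.6 applies.

The cubes $3Q$ fall into 64 classes, each $w$-separated. By (13), the second alternative of Lemma B.6 occurs fewer than $0.01n^3$ times. The first therefore occurs at least $0.88n^3$ times, and

$$\sum_Qv(E\cap\pi^{-1}(Q))\ge0.88\cdot1.3\cdot0.99^3\,l_0^3>1.1\,l_0^3 .$$

This contradicts (13). Hence $c_0$ is bounded below independently of $\Theta$. □

## C CONSISTENCY UP TO DIMENSION TWO

By Szpilrajn's theorem, a compact metric space with $\dim S\le2$ is homeomorphic to a subset of $\mathbb R^5$ of Hausdorff dimension at most two (Hurewicz & Wallman, 1941, Chapter VII). By uniform continuity, Definition 2.1 is invariant under homeomorphisms. The following result, with $p=5/2$, therefore completes the proof of Theorem 2.2.

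**Theorem C.1.** *Let $S\subset\mathbb R^D$ be compact, with Hausdorff dimension less than $p<3$. Then $k=|x-y|^{-p}$ is scale-consistent.*

We use variational convergence on varying spaces (Kuwae & Shioya, 2003; García Trillos & Slepčev, 2016). This requires a smoothing operator adapted to an arbitrary configuration.

**Lemma C.2.** *For every finitely supported $\rho$ and every $r>0$, there is a self-adjoint Markov operator $P$ on $L^2(\rho)$ that moves mass by at most $4r$ and satisfies*

$$\mathcal E_\rho(Pg)\le\tfrac12\iint K_r(|x-y|)\,|g(x)-g(y)|^2d\rho\,d\rho .$$

*Here $K_r(s)=Cr^{-p}$ for $s\le16r$, and $K_r(s)=(s-8r)^{-p}$ otherwise. The constant $C\ge1$ depends only on $D$ and $p$.*

*Proof.* Take a maximal $r$-separated set of points $z_a\in\mathbb R^D$. Let $\nu_a$, of mass $m_a$, be the image of $\rho|_{\bar B(z_a,3r)}$ under $x\mapsto|x-z_a|$. Call $t$ *good* if every open interval $I\ni t$ has $\nu_a(I)\le4m_a|I|/r$. By the one-dimensional maximal inequality, good points fill at least half of $[r,2r]$.

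Let $\chi_a$ be radial about $z_a$, falling from 1 at radius $r$ to 0 at radius $2r$. Give it constant slope at good radii and zero slope elsewhere, so that it is $2/r$-Lipschitz.

Fix $x$ and $s\le r$. If some $y\in\bar B(x,s)$ has $\chi_a(y)\ne\chi_a(x)$, then a good radius lies within $s$ of $|x-z_a|$. So all such $y$ together have mass at most $16m_as/r$. Summing over $s=2^{-j}r$ and using $p<3$ gives

$$\int_{|y-x|\le r}k(x,y)|\chi_a(x)-\chi_a(y)|^2d\rho(y)\le Cm_ar^{-p}.$$

The left side vanishes unless $|x-z_a|\le3r$. The vector $\chi=(\chi_a)$ has Euclidean norm at least one. Hence $\theta=\chi/|\chi|$ satisfies

$$\int_{|y-x|\le r}k(x,y)|\theta(x)-\theta(y)|^2d\rho(y)\le Cr^{-p}\rho(\bar B(x,6r)).\tag{14}$$

Define $Pg=\sum_a\theta_a^2g_a$, where $g_a$ is the mean of $g$ under $\theta_a^2\rho$. Terms of zero mass are omitted. For every constant $b$, Cauchy–Schwarz gives

$$|Pg(x)-Pg(y)|^2\le2|\theta(x)-\theta(y)|^2\big(P|g-b|^2(x)+P|g-b|^2(y)\big).$$

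Each pair with $|x-y|\le r$ lies in some $\bar B(z_a,2r)$. There take $b=b_a$, the mean of $g$ on $B_a=\bar B(z_a,8r)$. By (14), these pairs contribute at most

$$Cr^{-p}\sum_a\rho(B_a)\int_{B_a}|g-b_a|^2d\rho\le Cr^{-p}\iint_{|x-y|\le16r}|g(x)-g(y)|^2d\rho\,d\rho .$$

For $|x-y|>r$, use Jensen's inequality and the invariance of $\rho$ under $P$. If $P$ moves $x,y$ to $x',y'$, then $|x-y|\ge\max(r,|x'-y'|-8r)$. This gives the stated kernel. □

*Proof of Theorem C.1.* Let $\rho_n\to\rho$ weakly be the charge measures of a sequence of configurations. Consider uniformly bounded signals $f_n$ on them. Say that $f_n\to f$ *weakly* if $f_n\rho_n\to f\rho$. Say that $f_n\to f$ *strongly* if also $\|f_n\|_{\rho_n}\to\|f\|_\rho$.

Strong convergence gives $\|f_n-h\|_{\rho_n}\to\|f-h\|_\rho$ for every continuous $h$. Approximating by continuous functions then shows three things:

- every bounded $f$ is a strong limit;
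- strong convergence is preserved by sums and Lipschitz maps;
- inner products of a weakly and a strongly convergent sequence converge.

Define $\mathcal E_\rho$ by the double integral over $x\ne y$.

We first prove compactness. Suppose $u_n\to u$ weakly, with bounded energies. Along a subsequence, $u_n^2\rho_n\to(u^2+e)\rho$ with $e\ge0$. Expand the square in the energy for the continuous kernel $\min(k,\Theta)$, and then let $\Theta\to\infty$. This gives

$$\liminf\mathcal E_{\rho_n}(u_n)\ge\mathcal E_\rho(u)+\int Ue\,d\rho,\qquad U(x)=\int k(x,y)\,d\rho(y).\tag{15}$$

Here $U=\infty$ almost everywhere. Otherwise a restriction of $\rho$ would have finite energy, which forces Hausdorff dimension at least $p$ (Mattila, 1995, Chapter 8). Thus $e=0$, and the convergence is strong.

Next let $f$ be bounded with finite energy, and take $g_n\to f$ strongly. Let $P_{n,r}$ come from Lemma C.2. Since $K_r$ is bounded and upper semicontinuous,

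$$\limsup_n\mathcal E_{\rho_n}(P_{n,r}g_n)\le\tfrac12\iint K_r(|x-y|)|f(x)-f(y)|^2d\rho\,d\rho.$$

As $r\to0$, the right side tends to $\mathcal E_\rho(f)$, because $K_r(s)\le Cs^{-p}$. Also $\limsup_n\|P_{n,r}g_n-g_n\|\to0$, by approximating $f$ with continuous functions. A diagonal choice gives a sequence converging strongly to $f$, with upper limiting energy at most $\mathcal E_\rho(f)$.

Now let $f_n\to f$ weakly. The function $u_n=(Id+L_n)^{-1}f_n$ minimizes

$$\mathcal E_{\rho_n}(u)+\|u\|^2-2\langle f_n,u\rangle .$$

These minimizers are uniformly bounded and have bounded energies. By (15) and the preceding paragraph, every subsequential weak limit is a strong limit and minimizes the corresponding functional for $(\rho,f)$ among bounded functions. That functional is strictly convex. Hence $u_n$ converges strongly to a limit determined by $(\rho,f)$.

Every filter is a uniform limit on $[0,\infty)$ of polynomials in $(1+\lambda)^{-1}$ without constant term. Filters also preserve uniform boundedness. Hence $\psi(L_n)f_n$ converges strongly to a limit determined by $(\rho,f)$. By induction over the layers, the embeddings converge to a limit determined by $\rho$ and the weak limit of the input features.

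Finally, let $\underline G_n$ be a $\delta_n$-coarse-graining of $G_n$, with $\delta_n\to0$. Every subsequence has a further subsequence along which the charges and features of both converge weakly, to the same limits. Therefore $F(G_n)-F(\underline G_n)\to0$. □

## D PROOF OF THEOREM 3.2

Constants in this appendix depend only on $D$ and $\alpha$. Define the Gaussian estimation error

$$q_r(f)=\min_g\sum_i\mu_i\int|f_i-g(z)|^2\varphi_r(z-x_i)\,dz .$$

The minimizer is $g(z)=\sum_j\mu_j\varphi_r(z-x_j)f_j\big/\sum_j\mu_j\varphi_r(z-x_j)$. Put $(P_rf)_i=(\varphi_r*g)(x_i)$ and $T_r=Id-P_r$. Then $0\le T_r\le Id$ and $q_r(f)=\langle f,T_rf\rangle$.

For an interval $I$, write $L_I=\int_IT_r\,r^{-1-\alpha}dr$. The Laplacian of Definition 3.1 is $L=L_{(0,\infty)}$. The integral converges because, for distinct points, $T_r$ decays exponentially in $r^{-2}$ as $r\to0$.

**Lemma D.1.** *For $r\le s$, we have $q_r(f)\le q_s(f)$ and*

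$$|\langle T_rf,P_sf'\rangle|\le\frac rs\sqrt{q_r(f)q_s(f')}.\tag{16}$$

*For every $a\ge0$, every interval $I\subset(a,\infty)$ and every positive $r\ge a$,*

$$\|L_If\|+r^{-\alpha}\sqrt{q_r(f)}\le C\|L_{(a,\infty)}f\|.\tag{17}$$

*Proof.* Let $g$ minimize $q_s(f)$, and put $h=\varphi_{\sqrt{s^2-r^2}}*g$. Testing $q_r(f)$ with $h$ and using Jensen's inequality gives $q_r(f)\le q_s(f)$.

For a standard Gaussian vector $Z$, the variable $h(x_i+rZ)$ has mean $(P_sf)_i$. The Hermite expansion gives

$$\mathrm{Var}\,h(x_i+rZ)\le(r/s)^2\,\mathrm{Var}\,g(x_i+sZ).$$

Hence $q_r(P_sf)\le(r/s)^2q_s(f)$, and (16) follows by Cauchy–Schwarz.

Put $m(r)=r^{-\alpha}\sqrt{q_r(f)}$ and $H_I=\int_Im(r)^2dr/r$. We have

$$\|L_If\|^2=2\iint_{r<s,\ r,s\in I}\big(q_r(f)-\langle T_rf,P_sf\rangle\big)(rs)^{-1-\alpha}dr\,ds .$$

The first term contributes at most $2H_I/\alpha$, with equality if $I$ is unbounded. By (16) and $2m(r)m(s)\le m(r)^2+m(s)^2$, the second contributes at most $2H_I$ in absolute value. Thus

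$$\|L_If\|^2\le2(\alpha^{-1}+1)H_I,\qquad\|L_{(a,\infty)}f\|^2\ge2(\alpha^{-1}-1)H_{(a,\infty)}.$$

Monotonicity of $q_r$ gives $m(r)^2\le2\alpha H_{(r,\infty)}$, and (17) follows. □

*Proof of Theorem 3.2.* We first remove the scales below $\delta$. Write $L^\delta=L_{(\delta,\infty)}$, $R=(Id+L)^{-1}$ and $R^\delta=(Id+L^\delta)^{-1}$. For unit vectors $f,g$, put $u=Rf$ and $w=R^\delta g$. Then $\|Lu\|\le1$, $\|L^\delta w\|\le1$, and

$$\langle g,(R^\delta-R)f\rangle=\langle T_\delta w,L_{(0,\delta)}u\rangle+\langle P_\delta w,L_{(0,\delta)}u\rangle .$$

By (17) and $\|T_\delta w\|^2\le q_\delta(w)$, the first term is $O(\delta^\alpha)$. By (16) and (17), the second is at most

$$C\int_0^\delta(r/\delta)\,r^\alpha\delta^\alpha\,r^{-1-\alpha}dr=C\delta^\alpha.$$

Hence $\|R-R^\delta\|\le C\delta^\alpha$, and likewise on $\underline G$.

Next, let primes denote the objects defined on the original index set after moving the points but before merging them. Lemma D.1 still holds for $a>0$. Since $P_r'=J^\uparrow\underline P_rJ^\downarrow$,

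$$L'^\delta=J^\uparrow\underline L^\delta J^\downarrow+\alpha^{-1}\delta^{-\alpha}(Id-J^\uparrow J^\downarrow).$$

It follows that $\|R'^\delta-J^\uparrow\underline R^\delta J^\downarrow\|\le\alpha\delta^\alpha$.

It remains to compare $R^\delta$ with $R'^\delta$. If $|x-x'|\le\delta$, convexity gives

$$\frac{|z-x|^2}{(r+\delta)^2}\le\frac{|z-x'|^2}{r^2}+\frac\delta r.$$

For $r\ge\delta$, this yields $\varphi_r(z-x')\le(1+C\delta/r)\varphi_{r+\delta}(z-x)$. Therefore

$$q_r'\le(1+C\delta/r)\,q_{r+\delta},\qquad q_r\le(1+C\delta/r)\,q'_{r+\delta}.$$

Let $b(f)=\delta\int_\delta^\infty q_r(f)r^{-2-\alpha}dr$. Integrating these two inequalities and substituting $s=r+\delta$ gives

$$C^{-1}b\le b'\le Cb,\qquad|\langle f,(L'^\delta-L^\delta)f\rangle|\le Cb(f).$$

Put $w'=R'^\delta f$. Since $\alpha<1$, (17) gives $b(w),b'(w')\le C\delta^\alpha$. By polarization,

$$|\langle g,(R^\delta-R'^\delta)f\rangle|=|\langle w,(L'^\delta-L^\delta)w'\rangle|\le C\sqrt{b(w)b'(w')}\le C\delta^\alpha .$$

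Adding the estimates proves the resolvent bound.

For optimality, take two equal charges at distance $\delta$. By scaling, their nonzero eigenvalue is $c\delta^{-\alpha}$ with $0<c<\infty$. Merging them gives an error of exactly $(1+c\delta^{-\alpha})^{-1}$.

Finally, since $J^\downarrow J^\uparrow=Id$, telescoping extends the bound to powers of $R$. Polynomial approximation, as in Appendix C, then gives uniform convergence for every filter. Theorems C.3 and C.5 of Anonymous (n.d.) state that

$$\|F(G)-F(\underline G)\|\le C'\max_m\|\psi_m(L)-J^\uparrow\psi_m(\underline L)J^\downarrow\|,$$

where $C'$ depends only on the network and on a bound for the input features. This proves the claims about embeddings. □
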